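# Stagnation and Termination of the Taylor-Reduced Basis Method: A Sharp Stopping Rule for Affine Hermitian Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Taylor-reduced basis method approximates the eigenspace of the $M$ lowest eigenvalues of a parametric Hermitian matrix in the space $\mathcal V_n$ generated by the derivatives of the eigenprojector up to order $n$. Unlike a Krylov space, $\mathcal V_n$ can stop growing and later grow again. We determine how long this can last, for affine parameter dependence and in exact arithmetic. If $r=\dim\mathcal V_n$ and $n\ge\binom{r-M+2}{2}$, then the method is exact on the whole connected region around the reference point in which the spectral gap stays open. The threshold depends neither on the size of the matrix nor on the number of parameters. Real symmetric pencils show that it is optimal for all $r\ge M\ge1$. It follows that $\dim\mathcal V_n>\sqrt{2n}+M-3/2$ until the method is exact. We also construct a bounded pencil on $\ell^2$, with $M=1$, for which the method never becomes exact and $\dim\mathcal V_n\le9\sqrt n$ for all $n\ge1$.

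## 1. Introduction

Let $\mathcal H$ be $\mathbb C^N$ or $\ell^2$, and let
$$
A(\mu)=A_0+\mu_1A_1+\dots+\mu_dA_d,\qquad \mu\in\mathbb R^d,
$$
have bounded self-adjoint coefficients on $\mathcal H$. Write $\lambda_1(\mu)\le\lambda_2(\mu)\le\cdots$ for its min–max values, counted with multiplicity. Fix $M\ge1$ and a reference parameter $\mu_0$ with $\lambda_M(\mu_0)<\lambda_{M+1}(\mu_0)$. Let $\Omega$ be the connected component of $\{\lambda_M<\lambda_{M+1}\}$ that contains $\mu_0$. On $\Omega$, the eigenprojector $P(\mu)$ of the $M$ lowest eigenvalues is real-analytic [8].

The *Taylor-reduced basis method* (Taylor-RBM) of Stamm and Zeng [13] is the Rayleigh–Ritz method in the space
$$
\mathcal V_n=\mathcal V_n(\mu_0):=\operatorname{span}\{\operatorname{ran}\partial^\beta P(\mu_0):|\beta|\le n\},\qquad r_n:=\dim\mathcal V_n .
$$
For a subspace $\mathcal V$ with orthogonal projector $\Pi$, Taylor's theorem gives
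$$
\mathcal V_n(\mu_0)\subseteq\mathcal V\iff\|(I-\Pi)P(\mu)\|=O(|\mu-\mu_0|^{n+1}).\tag{1.1}
$$
We call $\mathcal V$ *exact* if $\operatorname{ran}P(\mu)\subseteq\mathcal V$ for every $\mu\in\Omega$. The Rayleigh–Ritz method in $\mathcal V$ then returns $P(\mu)$ throughout $\Omega$. By analyticity, $\mathcal V_n$ is exact if and only if no later order enlarges it.

Suppose that several consecutive orders have added nothing to the space. *When may one conclude that it is exact?*

For a source problem $(A_0+tA_1)x(t)=y$ with invertible $A_0$, one idle order suffices, because the derivatives of $x$ span a Krylov space of $A_0^{-1}A_1$. For eigenvalue problems this fails already for $3\times3$ matrices, see Section 5.1. We show that the answer is given by
$$
\tau(r):=\binom{r-M+2}{2}.
$$
The space $\mathcal V_n$ is exact as soon as $n\ge\tau(r_n)$, and no smaller threshold is valid. For example, with $M=d=1$ the space can grow at every order up to dimension $10$, stand still for $45$ orders, and then grow again. After $46$ idle orders at dimension $10$, it is exact.

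The mechanism is as follows. Unless a space of dimension $r$ is exact, its projection error dominates a nonzero polynomial of degree at most $\tau(r)$, which limits its order of vanishing. The zeros of this polynomial are normally complex and spread over all eigenvalue branches. The main work is to find real symmetric pencils for which all of them lie at one real point of the lowest branch.

### 1.1. Literature review and state of the art

Taylor reduced bases for source problems were analyzed by Fink and Rheinboldt [4]. For eigenvalue problems, spaces of derivatives underlie eigenvector continuation [3, 5]. Garrigue and Stamm [6] proved local error estimates for one parameter. Stamm and Zeng [13] treated several parameters and obtained the orders $n+1$ for the projector and $2n+2$ for the Ritz-value sum. For convergence rates of snapshot spaces, see [7, 12].

Less is known about the dimensions $r_n$. The convergence study of Sarkar and Lee [11] assumes that the derivatives are linearly independent. In [13] one finds the upper bound
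$$
r_n\le M\binom{n+d}{d}\tag{1.2}
$$
and a numerical study of $r_n$, in which a dimension that stays constant through order $10$ is read as a sign of exactness. We know of no earlier lower bound for $r_n$, and of no criterion that justifies such a reading.

The closest algebraic result is due to Ottaviani and Sturmfels [10]. The $N\times N$ matrices with an eigenvector in a given hyperplane form a hypersurface of degree $\binom N2$, cut out by the determinant in Kalman's observability test. This is $\tau(r)$ for $M=1$ and $N=r+1$. Proposition 2.2 adapts that determinant to clusters, to any codimension, and to families on which it vanishes identically. The degree count does not say whether the zeros can be real, on which branch they lie, or whether they can coincide. A related reality question, on contact points of interlacing curves, is posed by Kummer, Naldi and Plaumann [9].

Our constructions borrow two ideas. Lemma 3.4 is a local form of Viro's patchworking [14]. The two-block layout in Lemma 4.2 is modelled on the determinantal representations of bivariate polynomials in [1].

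### 1.2. Contributions

All results below concern affine families and exact arithmetic.

- We prove the stopping rule $n\ge\tau(r_n)$, together with a version for several reference points that includes snapshot spaces (Theorem 2.3). It yields a lower bound for $r_n$ and limits the local order of every reduced space that is not exact (Corollary 2.4).
- We prove that $\tau(r)$ is optimal for all $r\ge M\ge1$. For one parameter, this holds for every prescribed configuration of reference points (Theorem 3.1).
- For $M=d=1$, we construct one bounded pencil with $r_n\asymp\sqrt n$ at all orders (Theorem 4.1). No such pencil satisfies $r_n\sim\sqrt{2n}$ (Proposition 4.3).

### 1.3. Organisation of the manuscript

Section 2 proves the stopping rule and Section 3 its sharpness. Section 4 studies the slowest possible growth of $r_n$. Section 5 contains examples, and Section 6 concludes.

### 1.4. General notations

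We write $\|\cdot\|$ for the Euclidean or operator norm, $\Pi^\perp:=I-\Pi$, and $B-\lambda$ for $B-\lambda I$. A *pencil* is an affine family in one parameter, which we call $t$; its reference point is $0$ unless stated otherwise. The *order* of an analytic germ is its order of vanishing.

For nonnegative functions, $f\lesssim g$ means $f\le Cg$ near the point under discussion, and $f\asymp g$ means $f\lesssim g\lesssim f$. Orthogonal projectors $P,R$ of equal finite rank satisfy $\|R-P\|=\|R^\perp P\|=\|P^\perp R\|$.

## 2. A stopping rule

In this section, $\mathcal V\subseteq\mathcal H$ has finite dimension $r\ge M$ and orthogonal projector $\Pi$, and $B(\mu):=\Pi A(\mu)|_{\mathcal V}$. A point $\mu_*\in\Omega$ is a *node* of $\mathcal V$ if $\operatorname{ran}P(\mu_*)\subseteq\mathcal V$.

### 2.1. Rayleigh–Ritz errors near a node

At a node, the $M$ lowest eigenvalues of $B$ equal those of $A$, and the others are at least $\lambda_{M+1}$. Hence the Ritz projector $Q(\mu)$ of the $M$ lowest eigenvalues of $B(\mu)$ is analytic on a ball around $\mu_*$, and $Q(\mu_*)=P(\mu_*)$. The following comparison is standard, cf. [13, Section 2].

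**Lemma 2.1** (Equivalent error measures). *Near a node,*
$$
\|\Pi^\perp P\|\asymp\|Q-P\|\asymp\|\Pi^\perp AQ\|\asymp\big(\operatorname{tr}A(Q-P)\big)^{1/2}.
$$

*Proof.* For an orthogonal projector $R$ of rank $M$,
$$
\operatorname{tr}A(R-P)=\operatorname{tr}(AP^\perp RP^\perp)-\operatorname{tr}(APR^\perp P).
$$
The positive semidefinite operators $P^\perp RP^\perp$ and $PR^\perp P$ have the same trace, which lies between $\|R-P\|^2$ and $M\|R-P\|^2$. Therefore
$$
(\lambda_{M+1}-\lambda_M)\|R-P\|^2\le\operatorname{tr}A(R-P)\le2M\|A\|\,\|R-P\|^2 .
$$
With $R=Q$, this compares the second and fourth quantities.

Now let $R$ project onto $\Pi\operatorname{ran}P$. Then $R^\perp P=\Pi^\perp P$, and $\operatorname{tr}AQ\le\operatorname{tr}AR$ by the Ky Fan principle. Hence $\|Q-P\|\lesssim\|\Pi^\perp P\|$. Conversely, $\|\Pi^\perp P\|\le\|Q^\perp P\|=\|Q-P\|$.

Finally, $\Pi^\perp AQ=\Pi^\perp A(Q-P)+\Pi^\perp PA$ gives $\|\Pi^\perp AQ\|\lesssim\|Q-P\|$. Since $\Pi^\perp AQ=AQ-QAQ$ is the residual of $Q$, the reverse inequality is the $\sin\Theta$ theorem [2]. ∎

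### 2.2. A polynomial below the projection error

**Proposition 2.2** (Polynomial lower bound). *Suppose that $\mathcal V$ is not exact, and let finitely many nodes be given (at least one). There are $w\in\mathcal V^\perp$ and $0\le k\le r-M$ such that, with $x(\mu):=\Pi A(\mu)w$, the exterior product*
$$
W(\mu):=x\wedge Bx\wedge\dots\wedge B^kx
$$
*is a nonzero polynomial of degree at most $\binom{k+2}2\le\tau(r)$, and $\|W\|\lesssim\|\Pi^\perp P\|$ near each of the given nodes.*

*Proof.* Choose a small ball around each node. Since $\Omega$ is connected, the analytic function $\Pi^\perp P$ vanishes identically on none of the balls. By Lemma 2.1, the same holds for $QA\Pi^\perp$. So for each ball, the vectors $w\in\mathcal V^\perp$ with $QAw\equiv0$ form a proper subspace. Choose $w$ outside these finitely many subspaces.

For $\mu\in\mathbb R^d$ and $u\in\mathcal V$, let $\kappa_\mu(u)$ be the dimension of $\operatorname{span}\{B(\mu)^ju:j\ge0\}$. It equals the number of eigenspaces of $B(\mu)$ that are not orthogonal to $u$. Put
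$$
K:=\max_{\mu\in\mathbb R^d}\kappa_\mu(x(\mu))\ge1,\qquad k:=\min\{K-1,\,r-M\}.
$$
Then $W\not\equiv0$, because $k+1\le K$. The factor $B^jx$ has degree at most $j+1$, which gives the degree bound.

On one of the balls, split $x=y+z$ with $y:=Qx=QAw$. By Lemma 2.1, $\|y\|\lesssim\|\Pi^\perp P\|$. The vectors $y$ and $z$ belong to disjoint parts of the spectrum of $B$. Hence
$$
\kappa_\mu(y)+\kappa_\mu(z)=\kappa_\mu(x)\le K,\qquad\kappa_\mu(z)\le r-M .
$$
On the dense set where $y\ne0$, this gives $\kappa_\mu(z)\le k$. By continuity, $z\wedge Bz\wedge\dots\wedge B^kz=0$ on the whole ball. Every other term in the multilinear expansion of $W$ has a factor $B^jy$, so $\|W\|\lesssim\|y\|$. ∎

### 2.3. The rule and its consequences

**Theorem 2.3** (Stopping rule).

1. *If $n\ge\tau(r_n)$, then $\mathcal V_n$ is exact.*
2. *Let $d=1$, let $t_1,\dots,t_J\in\Omega$ be distinct, and let $\mathcal V=\mathcal V_{n_1}(t_1)+\dots+\mathcal V_{n_J}(t_J)$. If $\sum_j(n_j+1)>\tau(\dim\mathcal V)$, then $\mathcal V$ is exact.*

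The rule uses only orders and dimensions, and needs no estimate of a norm or of the gap. For $M=1$ and $n_j=0$, part 2 says that more than $r(r+1)/2$ snapshots in $\Omega$ can span a space of dimension $r$ only if that space is exact.

*Proof.* Suppose that the space is not exact, and take $W$ from Proposition 2.2. In part 1, (1.1) gives $W=O(|\mu-\mu_0|^{n+1})$ with $n+1>\deg W$. In part 2, $W$ has more than $\deg W$ zeros, counted with multiplicity. Both force $W\equiv0$, a contradiction. ∎

**Corollary 2.4** (Growth, termination and maximal order).

1. *If $\mathcal V_n$ is not exact, then $r_n>\sqrt{2n}+M-\frac32$.*
2. *If $\mathcal H=\mathbb C^N$, then $\mathcal V_n$ is exact for all $n\ge\binom{N-M+1}2$.*
3. *Let $\mu_0$ be a node of any subspace $\mathcal V$ of dimension $r$. If $\|Q-P\|=o(|\mu-\mu_0|^{\tau(r)})$, or if $\operatorname{tr}A(Q-P)=o(|\mu-\mu_0|^{2\tau(r)})$, then $\mathcal V$ is exact.*

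*Proof.* For part 1, use $2n<2\tau(r_n)<(r_n-M+\frac32)^2$. In part 2, either $r_n=N$ or $\tau(r_n)\le\tau(N-1)\le n$. Part 3 follows from Lemma 2.1 and Proposition 2.2, because a nonzero polynomial of degree at most $\tau(r)$ is not $o(|\mu-\mu_0|^{\tau(r)})$. ∎

**Remark 2.5** (Polynomial families). If $A$ is a polynomial of degree $p$ in $\mu$, then $B^jx$ has degree at most $p(j+1)$. Theorem 2.3 then holds with $p\tau$ in place of $\tau$, by the same proof.

## 3. Sharpness of the stopping rule

This section proves the following theorem.

**Theorem 3.1** (Longest stagnation). *Let $r\ge M\ge1$.*

1. *There is a real symmetric pencil of size $r+1$, with $\lambda_M(0)<\lambda_{M+1}(0)$, such that*
$$
r_n=\min\{M+n,\,r\}\quad\text{for }n<\tau(r),\qquad r_{\tau(r)}=r+1 .
$$
2. *Let $t_1,\dots,t_J\in\mathbb R$ be distinct, and let integers $n_j\ge0$ satisfy $\sum_j(n_j+1)=\tau(r)$. There is a real symmetric pencil of size $r+1$, with $\lambda_M<\lambda_{M+1}$ on an interval containing all $t_j$, for which $\sum_j\mathcal V_{n_j}(t_j)$ has dimension $r$ and is not exact.*

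Thus neither threshold in Theorem 2.3 can be lowered. For $d>1$, regard the pencil as a function of $\mu_1$ alone. Part 1 and Lemma 2.1 also show that parts 2 and 3 of Corollary 2.4 are sharp. In particular, for $M=1$ the order $r-1$ space of this pencil has dimension $r$ and an eigenvalue error of order exactly $r(r+1)$. The order guaranteed by [13] is $2r$.

The proof is an induction on the size. Each step adds a diagonal entry that crosses the lowest eigenvalue and carries $r+1$ new zeros (Section 3.1). A weak coupling then opens the crossing and merges the new zeros with the old ones (Sections 3.2 and 3.3).

### 3.1. Extremal pairs

A *pair* $(B,c)$ of size $r$ consists of a real symmetric $r\times r$ pencil $B(t)=B_0+tB_1$ and a vector $c(t)=c_0+tc_1\in\mathbb R^r$, where the lowest eigenvalue of $B_0$ is simple. For small $t$, let $\theta(t)$ be the lowest eigenvalue of $B(t)$ and $v(t)$ a real unit eigenvector. Locally, both are analytic in $t$ and in the entries of the pair. The *output* of the pair is
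$$
f(t):=c(t)^\top v(t).
$$

Suppose that $f(0)=0$, and consider
$$
A_\omega(t):=\begin{pmatrix}B(t)&c(t)\\c(t)^\top&\omega\end{pmatrix}.\tag{3.1}
$$
Then $(v(0),0)$ is an eigenvector of $A_\omega(0)$. For large $\omega$, a Schur complement shows that $A_\omega(0)-\theta(0)$ is positive definite on the orthogonal complement of this vector. So, for $M=1$, the point $0$ is a node of $\mathbb C^r\times\{0\}$. The residual has norm $|f|$, and Lemma 2.1 gives
$$
\|\Pi^\perp P\|\asymp\|Q-P\|\asymp|f| .\tag{3.2}
$$

**Definition 3.2** (Extremal pair). Put $a:=\binom{r+1}2$. A pair of size $r$ is *extremal* if

- **(E1)** $f$ has order exactly $a$ at $0$;
- **(E2)** $v(0),v'(0),\dots,v^{(r-1)}(0)$ are linearly independent;
- **(E3)** the derivatives of $f$ with respect to the entries of the pair span all real Taylor polynomials modulo $t^a$.

Given (E1), it suffices to check (E3) modulo $t^{a-1}$. Indeed, shifting $t$ is a variation of the pair, and its derivative $f'$ has order exactly $a-1$.

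The new diagonal entry will be
$$
\ell(t):=\theta(0)+(\theta'(0)-1)t .\tag{3.3}
$$
Since $\theta-\ell=t+O(t^2)$, we have $\det(B-\ell)=t\,g(t)$ with $g(0)\ne0$. For affine real functions $b(t)\in\mathbb R^r$ and $e(t)\in\mathbb R$, put
$$
T(t):=e-c^\top(B-\ell)^{-1}b .
$$

**Lemma 3.3** (Freedom along the new line). *Assume (E1). For every $(b,e)$, the function $gT$ is a polynomial of degree at most $r$. Every real polynomial of degree at most $r$ arises in this way from some $(b,e)$ with $b(0)^\top v(0)=1$.*

*Proof.* Apply Proposition 2.2 to (3.1). By (3.2), some product $c\wedge Bc\wedge\dots\wedge B^kc$ with $k\le r-1$ is a nonzero polynomial of order at least $a$ and degree at most $\binom{k+2}2$. This forces $k=r-1$ and
$$
\det[c,Bc,\dots,B^{r-1}c]=C\,t^a,\qquad C=\det[c_1,B_1c_1,\dots,B_1^{r-1}c_1]\ne0 .
$$
Consider the $(r+1)\times r$ pencil
$$
L(t)=L_0+tL_1:=\begin{pmatrix}B-\ell\\c^\top\end{pmatrix}.
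$$
If $L(t)z=0$, then $z^\top B(t)^jc(t)=0$ for all $j$. Hence $L(t)$ is injective for every complex $t\neq0$. In the same way, $L_1$ is injective. The kernel of $L_0$ is spanned by $v(0)$.

Appending the column $(b,e)$ to $L$ gives a square matrix with determinant $t\,gT$. This determinant is a polynomial of degree at most $r+1$, and it vanishes at $0$ because $L_0$ is not injective. This proves the first claim.

The linear map $(b,e)\mapsto gT$ is defined on a space of dimension $2r+2$. If $T\equiv0$, then the rational vector $z:=(B-\ell)^{-1}b$ satisfies $Lz=(b,e)$. Comparing leading Laurent coefficients shows that $z$ has no pole at any $t\ne0$ and is bounded at infinity. At $0$ it has at most a simple pole, with residue in $\ker L_0$. Thus $z$ is a constant vector plus a multiple of $v(0)/t$. The kernel of the map therefore has dimension at most $r+1$, and the map is onto.

Finally, $z=v(0)/t$ gives the kernel element $(b,e)=L_1v(0)$. It satisfies $b^\top v(0)=\theta'(0)-\ell'(0)=1$. Adding a multiple of it achieves the normalization. ∎

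### 3.2. Merging two zeros

Let $a,m\ge1$ be integers, and let $H=\sum_{i,j\ge0} H_{ij}(\pi)X^iY^j$ be analytic near $(X,Y,\pi)=(0,0,\pi_0)$, where $\pi$ is a finite-dimensional parameter. For $k\ge0$, define the analytic functions
$$
H_k(\sigma,\pi):=\sum_{j\ge0}H_{k+j,j}(\pi)\sigma^j,\qquad H_{-k}(\sigma,\pi):=\sum_{j\ge0}H_{j,k+j}(\pi)\sigma^j,
$$
and the weights $\nu(k):=ak$ and $\nu(-k):=mk$. On the hyperbola $XY=\rho^{a+m}$, we have
$$
H^\rho(\xi;\pi):=H(\rho^a\xi,\rho^m/\xi;\pi)=\sum_{k\in\mathbb Z}H_k(\rho^{a+m},\pi)\,\rho^{\nu(k)}\xi^k .\tag{3.4}
$$
Cauchy's estimates give $|H_k|\le C^{|k|+1}$. So the series converges uniformly for small $\rho$, for complex $\xi$ near $1$, and for $\pi$ near $\pi_0$.

**Lemma 3.4** (Merging lemma). *Let $F(X,Y;\pi)$ be real-analytic near $(0,0;\pi_0)$. Suppose that, for some $\alpha\ne0$,*
$$
F(X,0;\pi_0)=\alpha X^m+O(X^{m+1}),\qquad F(0,Y;\pi_0)=(-1)^{a+m}\alpha Y^a+O(Y^{a+1}),\tag{3.5}
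$$
*and that*
$$
\pi\mapsto\big((F_{0j})_{0\le j<a},\ (F_{i0})_{1\le i<m}\big)\tag{3.6}
$$
*is a submersion at $\pi_0$. Then, for small $\rho>0$, there are real $\xi_\rho$ and $\pi_\rho$, tending to $1$ and $\pi_0$ as $\rho\to0$, such that*

1. *$F^\rho(\cdot\,;\pi_\rho)$ has order exactly $a+m$ at $\xi_\rho$;*
2. *the $\pi$-derivatives of $F^\rho$ at $\pi_\rho$ span all real Taylor polynomials modulo $(\xi-\xi_\rho)^{a+m-1}$.*

*Proof.* Let $\mathcal I:=\{k\in\mathbb Z:-a<k<m\}$. By the submersion hypothesis, there is an analytic map $\pi(\sigma,\phi)$ with $\pi(0,0)=\pi_0$ and $F_k(\sigma,\pi(\sigma,\phi))=\phi_k$ for $k\in\mathcal I$.

We have $\nu(k)<am$ on $\mathcal I$, $\nu(m)=\nu(-a)=am$, and $\nu(k)>am$ otherwise. Substitute $\sigma=\rho^{a+m}$ and $\phi_k=\rho^{am-\nu(k)}\psi_k$. By (3.4), the function
$$
G(\xi,\psi,\rho):=\rho^{-am}F^\rho(\xi;\pi(\sigma,\phi))
$$
extends analytically to $\rho=0$, for $\xi$ near $1$ and $\psi$ in any bounded set, and
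$$
G(\xi,\psi,0)=\alpha\xi^m+\sum_{k\in\mathcal I}\psi_k\xi^k+(-1)^{a+m}\alpha\xi^{-a}.
$$
Choose $\psi^0$ so that this equals $\alpha\xi^{-a}(\xi-1)^{a+m}$.

Consider the $a+m$ equations $\partial_\xi^jG=0$, $0\le j<a+m$, in the $a+m$ unknowns $(\psi,\xi)$. They hold at $(\xi,\psi,\rho)=(1,\psi^0,0)$. There, the $\xi$-column of the Jacobian has a single nonzero entry, in the last row. The block formed by the $\psi$-columns and the other rows is the Wronskian matrix of the powers $\xi^k$, $k\in\mathcal I$, which is invertible.

The implicit function theorem gives solutions for small $\rho$. By continuity, $\partial_\xi^{a+m}G$ stays nonzero and the block stays invertible. These are assertions 1 and 2. ∎

### 3.3. The inductive construction

**Proposition 3.5** (Existence of extremal pairs). *There is an extremal pair of every size $r\ge1$.*

*Proof.* For $r=1$, take $B=0$ and $c=t$. Now let an extremal pair of size $r$ be given. Put $a=\binom{r+1}2$ and $m=r+1$, so that $a+m=\binom{r+2}2$.

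By Lemma 3.3, choose $(b,e)$ with $b(0)^\top v(0)=1$ and $gT=\gamma t^r$. The number $\gamma\ne0$ is fixed in Step 2. Call the resulting quadruple $\pi_0$, and let $\pi=(B,c,b,e)$ vary near $\pi_0$. The objects $\theta,v,f,\ell$ always refer to the current $\pi$.

*Step 1: coordinates at the crossing.* Put $\beta:=b^\top v$ and $S:=(B-\lambda)^{-1}(I-vv^\top)$. The matrix $S$ is analytic near $(t,\lambda)=(0,\theta(0))$. There $\Delta:=\beta^2+(\theta-\lambda)b^\top Sb$ is positive, and we define
$$
X:=\frac{\theta-\lambda}{\Delta},\qquad Y:=\ell-\lambda,\qquad h:=\frac{\beta v+(\theta-\lambda)Sb}{\Delta},\qquad F:=eX-c^\top h .
$$
Direct substitution gives
$$
(B-\lambda)h=Xb,\qquad b^\top h=1 .\tag{3.7}
$$
By (3.3), $(X,Y)$ are local coordinates centred at $(0,\theta(0))$, and they depend analytically on $\pi$. On the two axes we have
$$
\begin{aligned}
X=0:&\qquad Y=-t+O(t^2),\qquad h=v/\beta,\qquad F=-f/\beta;\\
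Y=0:&\qquad X=t/\beta(0)^2+O(t^2),\qquad F=XT .
\end{aligned}\tag{3.8}
$$

*Step 2: the hypotheses of Lemma 3.4.* At $\pi_0$ we have $\beta(0)=1$. By (3.8) and (E1), $F(0,Y)$ has order exactly $a$, with a leading coefficient independent of $\gamma$. Moreover, $F(X,0)=\gamma X^m/g(0)+O(X^{m+1})$. Choose $\gamma$ so that (3.5) holds.

Denote a first variation at $\pi_0$ by a dot. Since $f=O(t^a)$, and since $t=0$ corresponds to $Y=0$ on the axis $X=0$ for every $\pi$,
$$
\dot F(0,Y)=-\dot f/\beta+O(Y^a).
$$
By (E3), variations of $(B,c)$ therefore move the first group of coefficients in (3.6) arbitrarily. Variations of $(b,e)$ leave this group fixed. For them, $T=O(t^r)$ gives
$$
\dot F(X,0)=X\dot T+O(X^m),
$$
and $\dot T$ is arbitrary modulo $t^r$ by Lemma 3.3. So they move the second group arbitrarily, and (3.6) is a submersion.

*Step 3: the new pair.* Fix a small $\rho>0$ and put $\varepsilon:=\rho^{(a+m)/2}$. For $\pi$ near $\pi_\rho$, define
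$$
\widehat B:=\begin{pmatrix}B&\varepsilon b\\\varepsilon b^\top&\ell\end{pmatrix},\qquad\widehat c:=\begin{pmatrix}c\\\varepsilon e\end{pmatrix},\qquad\widehat u:=\begin{pmatrix}-\varepsilon h\\X\end{pmatrix}.
$$
By (3.7),
$$
(\widehat B-\lambda)\widehat u=\begin{pmatrix}0\\XY-\varepsilon^2\end{pmatrix},\qquad\widehat c^{\,\top}\widehat u=\varepsilon F .
$$
Consider the arc $X=\rho^a\xi$, $Y=\rho^m/\xi$, with $\xi$ near $\xi_\rho$. On it, $\lambda$ is an eigenvalue of $\widehat B(t)$ with eigenvector $\widehat u$. Since $X>0$, we have $\lambda<\theta(t)$. By Cauchy interlacing, $\lambda$ is the lowest eigenvalue of $\widehat B(t)$, and it is simple.

The arc is thus a regular curve in the graph of an analytic function of $t$, so $dt/d\xi\ne0$. Let $t_*$ be the value of $t$ at $(\xi_\rho,\pi_\rho)$. The output of $(\widehat B,\widehat c)$ near $t_*$ is $\varepsilon F^\rho/\|\widehat u\|$. By Lemma 3.4, it has order exactly $a+m$ at $t_*$ when $\pi=\pi_\rho$.

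Now differentiate the output with respect to $\pi$ at fixed $t$. The normalization and the change of variable contribute only terms of order at least $a+m-1$. By Lemma 3.4, the derivatives therefore span all Taylor polynomials modulo $(t-t_*)^{a+m-1}$. After moving $t_*$ to $0$, we obtain a pair of size $r+1$ with (E1) and (E3).

*Step 4: property (E2).* This property says that the components of the eigenvector have a nonzero Wronskian. It is unchanged by a nonvanishing scalar factor, a regular change of variable, or a constant invertible matrix. So it suffices to prove it for $U^\rho$ at $\xi_\rho$, where $U:=(h,X)$.

Expand $U$ as in (3.4). At $(\sigma,\pi)=(0,\pi_0)$, the vectors $U_0,U_{-1},\dots,U_{1-r}$ form a basis of $\mathbb R^r\times\{0\}$, by (3.8) and (E2). The last component of $U_1$ is $1$. Hence $U_{1-r},\dots,U_1$ form a basis of $\mathbb R^{r+1}$, with bounded inverse, for all nearby $(\sigma,\pi)$.

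Since $mr=2a$, we have $\nu(k)<2a$ for $1-r\le k\le1$, and $\nu(k)\ge2a$ for all other $k$. The coordinates of $U^\rho(\xi;\pi_\rho)$ in this basis are therefore
$$
\rho^{\nu(k)}\big(\xi^k+O(\rho)\big),\qquad1-r\le k\le1,
$$
uniformly for complex $\xi$ near $1$. Distinct powers have a nonzero Wronskian at $1$. Thus (E2) holds if $\rho$ is small enough. ∎

### 3.4. Proof of Theorem 3.1

It suffices to treat $M=1$. For general $M$, take the example for $r-M+1$ and append $M-1$ decoupled constant diagonal entries, lying below the spectrum on the compact interval concerned. This adds $M-1$ to every dimension. So let $M=1$ and $a=\tau(r)$. Take an extremal pair of size $r$ and form (3.1).

*Part 1.* By (3.2) and (1.1), $\mathcal V_n\subseteq\mathbb C^r\times\{0\}$ holds for $n<a$ and fails for $n=a$. Since $Q-P=O(t^a)$, the space $\mathcal V_n$ with $n<a$ is spanned by the vectors $(v^{(j)}(0),0)$, $j\le n$. By (E2), its dimension is $\min\{n+1,r\}$. In particular $r_{a-1}=r$, and so $r_a=r+1$.

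*Part 2.* By Weierstrass preparation, the output of a nearby pair is a nonvanishing analytic factor times a real monic polynomial of degree $a$. This holds on a fixed interval around $0$, and for the extremal pair the polynomial is $t^a$. Property (E3) says that its coefficients depend submersively on the pair. So for small $\eta>0$, some nearby pair has the polynomial $\prod_j(t-\eta t_j)^{n_j+1}$.

Keep $\omega$ fixed. By continuity, on a fixed interval around $0$, the lowest eigenvalue of $A_\omega(t)$ is simple and is its only eigenvalue near $\theta(t)$. At a zero of $f$, the vector $(v,0)$ is an eigenvector with eigenvalue $\theta$. Hence each $\eta t_j$ is a node of $\mathbb C^r\times\{0\}$, and (3.2) holds near it.

For the pencil $t\mapsto A_\omega(\eta t)$, the space $\sum_j\mathcal V_{n_j}(t_j)$ therefore lies in $\mathbb C^r\times\{0\}$, which is not exact. Its dimension equals $r$, since a smaller dimension would make it exact by Theorem 2.3. ∎

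## 4. Slowest growth of the Taylor-RB space

Throughout this section, $M=d=1$. Each pencil in Theorem 3.1 stagnates only once. We now show that a single pencil can keep $r_n$ at the square-root scale for all orders.

**Theorem 4.1** (Square-root growth). *There is a real symmetric pencil with bounded coefficients on $\ell^2$, with $\lambda_1(0)<\lambda_2(0)$, for which no $\mathcal V_n$ is exact and*
$$
\sqrt{2n}-\tfrac12<r_n\le9\sqrt n\qquad\text{for all }n\ge1 .
$$

The pencil is a chain of blocks. A block of size $2m$ delays the passage of the eigenvector along the chain by about $m^2$ orders.

### 4.1. Blocks with a long delay

**Lemma 4.2** (Delay block). *Let $\lambda(t)$ be a real-analytic germ with $\lambda(0)=0$, and let $m\ge2$. There are a real symmetric pencil $D(t)$ of size $2m$, with $I\le D(0)\le4I$ and $\|D'\|\le1$, and real unit vectors $b,c$, such that*
$$
T(t,z):=c^\top(D(t)-z)^{-1}b
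$$
*is a nonzero rational function and $T(t,\lambda(t))=O(t^{m^2-1})$.*

*Proof.* Let $\Xi=\operatorname{diag}(x_1,\dots,x_m)$ with distinct $x_i\in[2,3]$, and let $\mathbf 1\in\mathbb R^m$ be the vector of ones. For $G\in\mathbb R^{m\times m}$ of Frobenius norm at most $1$, put
$$
D(t)=\begin{pmatrix}\Xi+tI&G\\G^\top&\Xi\end{pmatrix},\qquad b=\frac1{\sqrt m}\begin{pmatrix}\mathbf 1\\0\end{pmatrix},\qquad c=\frac1{\sqrt m}\begin{pmatrix}0\\\mathbf 1\end{pmatrix}.
$$
Conjugation by $\operatorname{diag}(I,-I)$ shows that $T$ is odd in $G$. Its linearization at $G=0$ is
$$
-\frac1m\sum_{i,j}\frac{G_{ij}}{(x_i+t-z)(x_j-z)} .
$$
The $m^2$ functions in this sum are linearly independent, because $t-z$ and $z$ are independent variables. Choose $m^2$ real points near $(0,0)$ at which their evaluation matrix is invertible. Evaluating $T$ at these points shows that $T\not\equiv0$ for every $G$ on a sufficiently small sphere around $0$.

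The first $m^2-1$ Taylor coefficients of $T(t,\lambda(t))$ define a continuous odd map from this sphere in $\mathbb R^{m^2}$ to $\mathbb R^{m^2-1}$. By the Borsuk–Ulam theorem, the map has a zero. ∎

### 4.2. Proof of Theorem 4.1

We build a symmetric block tridiagonal pencil. Block $0$ is the $1\times1$ zero matrix, and we set $c_0:=t$. Block $k\ge1$ is a pencil $D_k$ with vectors $b_k,c_k$ from Lemma 4.2, where
$$
m=m_k:=\big\lfloor(2\cdot3^{k-1})^{1/2}\big\rfloor+1,\qquad\text{so that}\qquad m_k^2-1\ge2\cdot3^{k-1}.
$$
The block in position $(k,k-1)$ is $\eta_kb_kc_{k-1}^\top$, with $0<\eta_k\le\frac14$.

Let $A^{[k]}$ be the truncation to blocks $0,\dots,k$. At $t=0$, it is the direct sum of $0$ and a matrix bounded below by $\frac12I$. So its lowest eigenpair $(\lambda^{[k]},u^{[k]})$ is analytic near $0$; we take $u^{[k]}$ real, of unit norm, and with positive first component. We pad $c_k$ with zeros where needed and put $f_k:=c_k^\top u^{[k]}$. We shall arrange that
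$$
f_k\not\equiv0,\qquad f_k=O(t^{3^k}).\tag{4.1}
$$
This holds for $f_0=t$.

Given $A^{[k-1]}$, apply Lemma 4.2 to the germ $\lambda^{[k-1]}$ and obtain $D_k,b_k,c_k,T_k$. For any admissible $\eta_k$, apply Lemma 2.1 to $A^{[k]}$ and the span of blocks $0,\dots,k-1$. The residual has norm $\eta_k|f_{k-1}|$. Writing $u^{[k]}=(x,y)$, with $y$ in block $k$, we get
$$
\lambda^{[k-1]}-\lambda^{[k]}\asymp f_{k-1}^2,\qquad\varphi:=c_{k-1}^\top x=O(|f_{k-1}|).\tag{4.2}
$$
The eigenvalue equation reads
$$
(A^{[k-1]}-\lambda^{[k]})x=-\eta_k(b_k^\top y)\,c_{k-1},\qquad(D_k-\lambda^{[k]})y=-\eta_k\varphi\,b_k .
$$
For small $t\ne0$, both matrices on the left are invertible, the first by (4.2). Hence $\varphi\ne0$, since otherwise $y=0$ and $x=0$. Solving the two equations gives
$$
f_k=-\eta_k\,\varphi\,T_k(t,\lambda^{[k]}),\tag{4.3}
$$
$$
\eta_k^{-2}=c_{k-1}^\top(A^{[k-1]}-\lambda^{[k]})^{-1}c_{k-1}\;\cdot\;b_k^\top(D_k-\lambda^{[k]})^{-1}b_k .\tag{4.4}
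$$
By (4.2) and Lemma 4.2,
$$
T_k(t,\lambda^{[k]})=T_k(t,\lambda^{[k-1]})+O(f_{k-1}^2)=O(t^{2\cdot3^{k-1}}).
$$
So (4.3) gives $f_k=O(t^{3^k})$.

By (4.4), different values of $\eta_k$ give different germs $\lambda^{[k]}$. The numerator of $T_k$ is a nonzero polynomial, so it has only finitely many roots $z$ in the integral domain of analytic germs in $t$. Choose $\eta_k$ so that $\lambda^{[k]}$ is none of them. Then $f_k\not\equiv0$, which completes the induction.

The infinite pencil has bounded coefficients and satisfies $\lambda_1(0)=0$ and $\lambda_2(0)\ge\frac12$. Let $\mathcal H_k$ be the span of blocks $0,\dots,k$. By Lemma 2.1, its projection error is comparable to $|f_k|$. By (4.1), $\mathcal H_k$ is not exact and contains $\mathcal V_n$ for all $n<3^k$. Hence no $\mathcal V_n$ is exact, and Corollary 2.4 gives the lower bound. For $3^{k-1}\le n<3^k$,
$$
r_n\le1+2\sum_{j=1}^km_j\le1+2k+2\sqrt2\,\frac{3^{k/2}-1}{\sqrt3-1}\le2(k-1)+6.7\cdot3^{(k-1)/2}\le9\sqrt n,
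$$
where the last step uses $k-1\le3^{(k-1)/2}$. ∎

The same argument applies to the finite matrices $A^{[k]}$, $k\ge1$. They satisfy $r_n\le9\sqrt n$ for all $n\ge1$, and their spaces $\mathcal V_n$ are not exact for $n<3^{k-1}$.

### 4.3. The asymptotic constant

Theorem 3.1 attains the threshold at any one dimension. The next result shows that one pencil cannot come close to it at all large dimensions.

**Proposition 4.3** (No asymptotically extremal pencil). *Let $M=d=1$, and suppose that no $\mathcal V_n$ is exact. Then*
$$
\limsup_{n\to\infty}\frac{r_n^2}{n}\ge\frac2{\sqrt2-1/2}>2.18 .
$$

*Proof.* The space $\mathcal V_n$ is spanned by the derivatives up to order $n$ of one eigenvector, so $r_n$ grows in steps of at most one. It is unbounded by Corollary 2.4. Let $a_r$ be the first $n$ with $r_n=r+1$. Theorem 2.3 gives $2a_r\le r(r+1)$.

Let $\chi_r(t,z)$ be the characteristic polynomial of the compression of $A(t)$ to $\mathcal V_{a_r-1}$. It has total degree $r$. By (1.1) and Lemma 2.1, the germ $\chi_r(t,\lambda_1(t))$ has order exactly $2a_r$.

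Let $\delta(x)$ be the least $\delta$ such that every integer $y\in[0,x]$ is the order of $p(t,\lambda_1(t))$ for some polynomial $p$ of degree at most $\delta$. It is finite, as $p=t^y$ shows. Polynomials with different orders are linearly independent, so $\binom{\delta(x)+2}2\ge x$. Hence $\liminf\delta(x)/\sqrt x\ge\sqrt2$.

Suppose that $\liminf2a_r/r^2>\vartheta$ for some $\vartheta\in(0,1)$. For a large integer $y$, take the largest $r$ with $r(r+1)\le y$. Then $\vartheta y\le2a_r\le y$. Multiplying $\chi_r$ by a polynomial of order $y-2a_r$ produces the order $y$. Thus
$$
\delta(x)\le\sqrt x+\delta\big((1-\vartheta)x\big)
$$
for large $x$, and iteration gives $\delta(x)\le\sqrt x/(1-\sqrt{1-\vartheta})+O(1)$.

Comparing the two bounds yields $\vartheta\le\sqrt2-\frac12$. So $\liminf2a_r/r^2\le\sqrt2-\frac12$, and the claim follows along $n=a_r$. ∎

## 5. Examples

### 5.1. A small case of stagnation

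Take $M=1$ and
$$
A(t)=\begin{pmatrix}0&t&t\\t&1&1\\t&1&2\end{pmatrix}.
$$
Let $D$ be the lower right $2\times2$ block and $b=(1,1)^\top$. The lowest eigenvalue is $\lambda_1=-t^2+O(t^4)$, with eigenvector
$$
\big(1,\,-t(D-\lambda_1)^{-1}b\big)=(1,\,-t+2t^3,\,-t^3)+O(t^5).
$$
Thus $(r_0,r_1,r_2,r_3)=(1,2,2,3)$, which realizes Theorem 3.1 for $r=2$. The formula on the left holds for any positive definite $D$ and any $b$, and $\lambda_1$ is then even in $t$. In this whole class, every positive even order is idle.

### 5.2. Generic reference points

Stagnation before termination occurs only at special points, by a classical argument on osculating spaces. Let $\mathcal H=\mathbb C^N$, and suppose that $\mu_0$ maximizes $\dim\mathcal V_n(\mu)$ over $\Omega$ for every $n\le N$. This excludes only a proper analytic subset of $\Omega$.

Let $n<N$ be the first order with $r_{n+1}=r_n$. Then $\mathcal V_{n+1}(\mu)=\mathcal V_n(\mu)$ near $\mu_0$. The bundle $\mathcal V_n(\mu)$ is therefore closed under differentiation, hence constant, and $\mathcal V_n$ is exact. Reference points, however, are often chosen for their special structure. Theorem 2.3 applies to all of them.

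### 5.3. The xxz-chain

The model in [13] is $A(\mu)=A_1+\mu_1A_2-\mu_2A_3$, where the total magnetization $A_3$ commutes with $A_1$ and $A_2$. By the contour formula for $P$, the derivative $\partial_{\mu_2}P$ is a multiple of $A_3\oint(A-\zeta)^{-2}\,d\zeta=0$. Only derivatives in $\mu_1$ contribute, and (1.2) with $d=1$ gives $r_n\le M(n+1)$.

At $\mu_0=(1,1)$ and $M=1$, Table 1 of [13] lists the dimensions $3$ and $52$ for the orders $1$ and $10$. The exact dimensions are at most $2$ and $11$. The listed values are numerical ranks, and the excess presumably comes from rounding errors. The error bounds of [13] are unaffected, since they hold for enlarged spaces. The example shows that a computed rank can differ greatly from the exact dimension in Theorem 2.3.

## 6. Conclusion and outlook

For affine Hermitian families, a Taylor-RB space that still has dimension $r$ at order $\binom{r-M+2}2$ is exact on the connected gapped region, and this order cannot be lowered. Until the space is exact, its dimension grows at least like the square root of the order. This rate is attained, up to a constant factor, by a bounded pencil.

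Two questions remain open. For $M=d=1$, the infimum of $\limsup r_n^2/n$ over pencils that never terminate lies between $2.18$ and $81$, and we do not know its value. It would also be useful to have a version of the stopping rule that turns stagnation of a numerical rank into an error bound.
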